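# Unequal Gaussian clouds and a Wiener–Hopf constant for random transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The leading Wasserstein cost between two independent samples of a Gaussian law on Hilbert space depends only on the smaller sample size $N$. We find the first term that depends on the larger size $M$. Assume that at least a constant multiple of $\log N$ modes lie at the sampling resolution, and that the trace on that scale is polynomial in $\log N$. This holds for Brownian motion, and for heat-kernel tangent laws on $\mathbb T^d$, $d\ge2$, when $h(\log N)^{2/d}$ has a finite limit. Then the mean squared two-sample distance exceeds the one-sample value by $(\Xi(M/N)+o(1))/\eta$, where $\eta$ is the entropic penalty at information $\log N$. The function $\Xi$ is explicit, is the same for all these laws, and has a corner at every positive rational. We obtain it by solving the random transportation problem with independent log-uniform costs, for arbitrary masses with bounded normalized second moment. Its cavity equations are the Wiener–Hopf equations of the random walk whose steps are the signed masses, and its constant term is a Spitzer series.

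## Contents

1 Introduction

2 Random transportation with logarithmic costs
- 2.1 The transport constant and its corners
- 2.2 Locally tree-like costs
- 2.3 Bounds for a diluted problem
- 2.4 The Wiener–Hopf fixed point
- 2.5 Removing the dilution
- 2.6 Equal weights

3 Sample-size dependence for Gaussian clouds and tangent laws
- 3.1 The cost of a second cloud
- 3.2 Sign changes and a sharp conditional tail
- 3.3 Balanced costs
- 3.4 Transfer to the Wasserstein distance

## 1 Introduction

Schubr [1] computes the leading Wasserstein cost of replacing a heat-kernel Gaussian tangent law by a cloud of $N$ independent draws. For two clouds of sizes $N\le M$, the constants there involve only $R=\log N$, so they do not distinguish $M=N$ from $M=\infty$. We ask what the second cloud costs. For the Gaussian laws described in the abstract, the answer depends on the arithmetic of $M/N$. Section 2 solves a random transportation problem with logarithmic costs and unequal masses. Section 3 reduces Gaussian clouds to that problem and returns to the tangent laws.

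## 2 Random transportation with logarithmic costs

When the masses on the two sides are incommensurable, an optimal plan splits them and the problem is no longer a matching problem. For logarithmic costs it can still be solved exactly. After a suitable dilution, the flow offered to a point by its neighbours has the law of the maximum of a killed random walk.

### 2.1 The transport constant and its corners

Two clouds of $N$ and $M$ points carry deterministic probability vectors $w,w'$ with positive entries. Put $n=N+M$. Give the points of the first cloud the signed masses $\xi_i=nw_i$, and those of the second the signed masses $\xi_j=-nw'_j$. Let $\Pi$ be the empirical law of these $n$ numbers, so that $\int x^+d\Pi=\int x^-d\Pi=1$. We assume, for a fixed $K$, that
$$\int x^2\,d\Pi=n\Big(\sum_i w_i^2+\sum_j w_j'^2\Big)\le K.\tag{1}$$
Let $S_k$ be the random walk with step law $\Pi$, and define
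$$\mathsf C(\Pi)=\sum_{k\ge2}\frac{\mathbb E S_k^+}{k(k-1)}.$$
Since $\mathbb ES_k^+\le\sqrt{Kk}$, the series converges uniformly and $\mathsf C$ is weakly continuous on laws satisfying (1). Throughout, $\gamma$ is Euler's constant.

**Theorem 2.1.** *Let $U_{ij}$ be independent and uniform on $[0,1]$. As $n\to\infty$, uniformly over weights satisfying (1),*
$$\mathbb E\min_{\pi}\sum_{i,j}\pi_{ij}\log U_{ij}=-\log n-2\gamma+\mathsf C(\Pi)+o(1),$$
*where $\pi$ ranges over the couplings of $w$ and $w'$.*

For equal weights within each cloud, put $\lambda=M/N$ and $p=1/(1+\lambda)$. Then $S_k$ has the law of $(\mathrm{Bin}(k,p)-kp)/(p(1-p))$. The right side above becomes $-\log N-\gamma+\Xi(\lambda)+o(1)$, with
$$\Xi(\lambda)=\log p-\gamma+\frac1{2p(1-p)}\sum_{k\ge2}\frac{\mathbb E|\mathrm{Bin}(k,p)-kp|}{k(k-1)}.\tag{2}$$

**Theorem 2.2.** *The function $\Xi$ is locally Lipschitz and strictly decreasing on $(0,\infty)$, and tends to zero at infinity. It has one-sided derivatives everywhere, and*
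$$\Xi'(\lambda+)-\Xi'(\lambda-)=\frac1\lambda\sum_{k\ge2}\frac{\mathbb P(\mathrm{Bin}(k,p)=kp)}{k-1}.\tag{3}$$
*Thus $\Xi$ is differentiable exactly at the irrational numbers. At positive integers,*
$$\Xi(\lambda)=1+\tfrac12+\dots+\tfrac1\lambda-\log\lambda-\gamma .$$
*Moreover $\Xi'(1+)=0$.*

The last statement says that enlarging one of two equal clouds gives no first-order improvement.

The cavity method for matching is due to Mézard and Parisi [2]. Its rigorous forms include the work of Aldous [3] and Wästlund [4] and, at positive temperature, Shkrob [5]. These concern unit masses, and [6] treats integer capacities. The value $\Xi(1)=1-\gamma$ is the coefficient predicted by Houdayer, Boutet de Monvel and Martin [7, (7) and (9)] in their large-dimension expansion of matching costs. We take from [4] the strategy of diluting the problem and squeezing it between alternating bounds. Function-valued messages for flow problems appear in [8]. The random-walk identities that arise below are classical [9], and our fixed-point system is a form of Vigon's *équations amicales* [10]. We know of no earlier connection between these identities and random transport, and of no earlier evaluation of the constant for a non-integer ratio or for general masses.

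### 2.2 Locally tree-like costs

A *plan* assigns a mass $m_e\ge0$ to each pair $e=vw$ of points from opposite clouds, with $\sum_{e\ni v}m_e=|\xi_v|$. Thus $m/n$ is a coupling. A *partial plan* satisfies these constraints with $\le$, and $r_v=|\xi_v|-\sum_{e\ni v}m_e$ is its residual.

Let $R\to\infty$ with $|\log n-R|\le K$, and put $L=\exp(\log^2R)$. The letters $c,C$ denote positive constants independent of $R$. We call costs $T_e\in(0,\infty]$ *admissible* in two cases. In the first, the $T_e/n$ are independent and uniform on $[0,1]$. In the second, $T_{vw}=T(x_v,x_w)$, where the $x_v$ are independent with a common law $\mu$ and $T$ is a symmetric function satisfying
$$n\,\mu\{y:T(x,y)\le\tau\}=\tau(1-\mathsf d(x))\quad(0\le\tau\le L),\qquad \mathsf d\ge0,\quad\int\mathsf d\,d\mu\le e^{-c\log^4R},\tag{4}$$
$$n^3\int\prod_{i\in\mathbb Z/4}\mathbf 1\{T(x_i,x_{i+1})\le L\}\,d\mu^{\otimes4}\le e^{-cR}.\tag{5}$$
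The pairs with $T_e\le L$ are the *edges*.

**Proposition 2.3.** *For admissible costs, the following hold uniformly under (1).*

(i) $\displaystyle \mathbb E\min_{\text{plans}}\frac1n\sum_e m_e\log\min(T_e,L)\ge\mathsf C(\Pi)-2\gamma-o(1).$

(ii) *There is a random partial plan on the edges with*
$$\mathbb E\,\frac1n\sum_e m_e\log T_e\le\mathsf C(\Pi)-2\gamma+o(1),\qquad\mathbb E\,\frac1n\sum_v r_v\le3L^{-1/8}.$$

Theorem 2.1 follows by taking $T=nU$ and $R=\log n$. Indeed, coupling the residual masses arbitrarily adds at most $3RL^{-1/8}=o(1)$ to the cost.

The local model is the following *Poisson tree*, with root $o$. Every vertex has children whose edge costs form a unit-rate Poisson process on $(0,\infty)$, and every vertex carries an independent mass $\xi$ of law $\Pi$. A child with the same sign as its parent is removed, together with its descendants. For a nonnegative local function $g$ of an edge, the Mecke formula gives
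$$\mathbb E\,\mathbf 1_{\xi_o>0}\sum_{e\ni o}g(e)=\mathbb E\,\mathbf 1_{\xi_o<0}\sum_{e\ni o}g(e).\tag{6}$$
Both sides are obtained by joining two independent trees, on the event that the first root is positive and the second negative, by an edge whose cost is integrated against Lebesgue measure.

**Lemma 2.4.** *For admissible costs and $D\le\log R$, consider the ball of radius $D$ around a uniformly chosen point, with its masses and costs. Its law is within total variation $e^{-c\log^4R}$ of the corresponding law in the Poisson tree restricted to $T\le L$.*

*Proof.* Consider costs of the second kind. Grow a tree from a root whose position has law $\mu$. A vertex at $x$ receives real children at the points of a Poisson process of intensity $n\mathbf 1\{T(x,y)\le L\}\mu(dy)$. It also receives ghost children, whose costs have rate $\mathsf d(x)$ on $[0,L]$. Ghosts have only ghost children, at rate one. By (4), the costs at every vertex have total rate one. Label the vertices independently and uniformly by the $n$ points, assign the corresponding masses, and remove children of the wrong sign. The result is the restricted Poisson tree.

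Before the removal, the expected number of vertices up to depth $D$ is $e^{O(\log^3R)}$. By symmetry of $T$, the real vertices at depth $i$ have intensity at most $L^i\mu$. Call the tree *good* if, up to depth $D$, it has at most $e^{\sqrt R}$ vertices, no ghost, no repeated label, and no two vertices at odd distance at least three with $T\le L$. The first three requirements fail with probability at most $e^{-c\log^4R}$, by Markov's inequality, (4) and a union bound.

For the fourth, let $\mathsf A$ be the operator on $L^2(\mu)$ with kernel $n\mathbf 1\{T\le L\}$. Schur's test gives $\|\mathsf A\|\le L$, so (5) gives $n^{-1}\operatorname{tr}\mathsf A^{2k}\le L^{2k-4}e^{-cR}$ for $k\ge2$. Fix the depth $i$ of the last common ancestor of two vertices and the lengths of their two branches, with total length $2k-1$. The expected number of such pairs with $T\le L$ is at most $L^in^{-1}\operatorname{tr}\mathsf A^{2k}$. Summing gives $e^{O(\log^3R)-cR}$.

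Now compare densities after the removal, using counting measure for labelled shapes and $\mu$ for positions. Let $k_\pm$ count the vertices of each sign at depth less than $D$. On the good event, the branching process has density at most $n^{-1}e^{-L(k_+M+k_-N)/n}$. The same configuration occurs as the sample ball when no further point is adjacent to these vertices. Its density there is therefore at least
$$n^{-1}(1-k_+L/n)^M(1-k_-L/n)^N.$$
This is at least $1-n^{-1/2}$ times the former bound, which proves the claim.

For independent costs there are no positions or ghosts. The same comparison applies, with Lebesgue measure for the $T_e/n$ and the factor $(1-L/n)^{k_+M+k_-N}$. □

### 2.3 Bounds for a diluted problem

Fix $q>0$ and give each point an independent exponential variable $\zeta_v$ of rate $q$. In the diluted problem a point may keep mass at the unit price $\log\zeta_v$. Equivalently, we maximize the gain
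$$G(q)=\max\frac1n\sum_{e=vw}m_e\log\frac{\zeta_v\zeta_w}{T_e}\tag{7}$$
over partial plans on the edges.

For an oriented edge $v\to w$ and $\tau>0$, define *offers* by $\underline F^0_{v\to w}=0$, $\overline F^0_{v\to w}(\tau)=|\xi_v|\mathbf 1_{\tau\le\zeta_v}$ and
$$\begin{aligned}\overline F^{j+1}_{v\to w}(\tau)&=\mathbf 1_{\tau\le\zeta_v}\Big(|\xi_v|-\sum_{y\sim v,\,y\ne w}\underline F^j_{y\to v}(T_{vy}/\tau)\Big)^+,\\ \underline F^{j+1}_{v\to w}(\tau)&=\mathbf 1_{\tau<\zeta_v}\Big(|\xi_v|-\sum_{y\sim v,\,y\ne w}\overline F^j_{y\to v}(T_{vy}/\tau)\Big)^+.\end{aligned}\tag{8}$$
By induction, the offers are nonincreasing in $\tau$, and $\underline F^j\le\underline F^{j+1}\le\overline F^{j+1}\le\overline F^j$. For $e=vw$ put
$$\underline m^j_e=\sup_{\tau>0}\min\big(\underline F^j_{v\to w}(\tau),\underline F^j_{w\to v}(T_e/\tau)\big),$$
and define $\overline m^j_e$ in the same way from $\overline F^j$. These quantities involve only the *active* edges, those with $T_{vw}\le\zeta_v\zeta_w$, within distance $j$ of $e$.

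**Lemma 2.5.** *On any finite bipartite graph, every maximizer $m^*$ in (7) satisfies $\underline m^j\le m^*\le\overline m^j$.*

*Proof.* Linear programming duality gives prices $0<z_v\le\zeta_v$ such that $z_vz_w\le T_{vw}$ on every edge. Equality holds when $m^*_{vw}>0$, and $r_v=0$ whenever $z_v<\zeta_v$. We show by induction that
$$z_v\ge\tau\ \Rightarrow\ m^*_{vw}\le\overline F^j_{v\to w}(\tau),\qquad z_v\le\tau\ \Rightarrow\ m^*_{vw}\ge\underline F^j_{v\to w}(\tau).$$
Both statements are clear for $j=0$.

If $z_v\ge\tau$, then $\tau\le\zeta_v$, and every other neighbour $y$ has $z_y\le T_{vy}/\tau$. Hence $m^*_{vy}\ge\underline F^j_{y\to v}(T_{vy}/\tau)$, and the capacity constraint at $v$ gives the first implication for $j+1$.

If $z_v\le\tau<\zeta_v$, then $r_v=0$. Every other neighbour has either $m^*_{vy}=0$ or $z_y\ge T_{vy}/\tau$. In both cases $m^*_{vy}\le\overline F^j_{y\to v}(T_{vy}/\tau)$, which gives the second implication.

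Finally, for every $\tau$, either $z_v\le\tau$ or $z_w\le T_e/\tau$. This proves $m^*_e\ge\underline m^j_e$. If $m^*_e>0$, the choice $\tau=z_v$ proves $m^*_e\le\overline m^j_e$. □

In particular, $\underline m^j$ is a partial plan on every finite graph. Since it is local, it is also a partial plan on the Poisson tree.

### 2.4 The Wiener–Hopf fixed point

Put $\beta=1/(1+q^2)$ and
$$\mathcal M(\beta)=\sum_{k\ge1}\frac{\beta^k}{k}\,\mathbb ES_k^+ .$$

**Lemma 2.6.** *Let $\Pi$ be any probability law with $\int x^\pm d\Pi=1$ and finite variance. On the Poisson tree, as $j\to\infty$, the expectations of $\mathbf 1_{\xi_o>0}\sum_{e\ni o}\underline m^j_e$ and $\mathbf 1_{\xi_o>0}\sum_{e\ni o}\overline m^j_e$ both tend to $1-q^2\mathcal M(\beta)$.*

*Proof.* Let $F$ be the offer of a vertex to its parent, in one of the families (8) or in their monotone pointwise limits $\underline F,\overline F$. Define a measure on $\mathbb R\setminus\{0\}$ by
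$$\Lambda(A)=\int_0^\infty\mathbb P\big(\operatorname{sgn}(\xi)F(\tau)\in A\big)\,d\tau .$$
Its total mass is at most $1/q$. Write $\Lambda_\pm$ for its restrictions to the two half-lines.

The costs have constant intensity. Hence the signed sum of the offers $F_y(T_y/\tau)$ from children of sign $\pm$ has the compound Poisson law $\mathrm{CP}(\tau\Lambda_\pm)$ with Lévy measure $\tau\Lambda_\pm$. Put
$$V_\pm=\int_0^\infty e^{-q\tau}\,\mathrm{CP}(\tau\Lambda_\pm)\,d\tau,\qquad\Psi_\pm=(q+|\Lambda_\pm|)\delta_0-\Lambda_\pm ,$$
so that $V_\pm*\Psi_\pm=\delta_0$. One step of (8) replaces $(\Lambda_+,\Lambda_-)$ by the right sides of
$$\Lambda_+=(\Pi*V_-)|_{(0,\infty)},\qquad\Lambda_-=(\Pi*V_+)|_{(-\infty,0)}.\tag{9}$$
The sums in (8) have finitely many nonzero terms, so the limits $\underline F,\overline F$ satisfy (8) as well. Consequently both $(\overline\Lambda_+,\underline\Lambda_-)$ and $(\underline\Lambda_+,\overline\Lambda_-)$ solve (9).

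We claim that (9) has only one solution. The first equation says that $\Psi_++\Pi*V_-$ is carried by $(-\infty,0]$. Convolving with $\Psi_-$ shows that $\Psi_+*\Psi_-+\Pi$ is carried by $(-\infty,0]$. By the second equation it is also carried by $[0,\infty)$. Its total mass is $q^2+1$, and therefore
$$\Psi_+*\Psi_-=(1+q^2)(\delta_0-\beta\Pi).\tag{10}$$
Inverting gives $(qV_+)*(qV_-)=(1-\beta)\sum_{k\ge0}\beta^k\Pi^{*k}$. The right side is compound Poisson, with Lévy measure $\sum_{k\ge1}\beta^k\Pi^{*k}/k$ away from zero. Each $qV_\pm$ is a compound geometric law, so it is compound Poisson with Lévy measure on its own half-line. Uniqueness of Lévy measures yields
$$qV_\pm=\mathrm{CP}\Big(\sum_{k\ge1}\frac{\beta^k}k\,\Pi^{*k}\big|_{\pm(0,\infty)}\Big).\tag{11}$$
This determines $V_\pm$, and hence $\Lambda_\pm$. In particular $\underline\Lambda=\overline\Lambda$. Taking the mean of $qV_+$ in its definition and in (11) gives $\int x\,d\Lambda_+=q\mathcal M(\beta)$.

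It remains to compute the flow. For $x>0$, let $Z_v(x)$ be the length of the interval $\{\tau:F_{v\to w}(\tau)>x\}$. The set of costs $T_e$ for which the corresponding $m_e$ exceeds $x$ has length $Z_v(x)Z_w(x)$. By the description after (6), each expectation in the lemma equals
$$\int_0^\infty\Lambda_+(x,\infty)\,\Lambda_-(-\infty,-x)\,dx=\iint\min(x,|y|)\,\Lambda_+(dx)\Lambda_-(dy),$$
computed from its own family of offers. These integrals converge as $j\to\infty$, with domination by the one for $\overline F^0$.

To evaluate the limit, integrate $x^+$ against (10) and use $(x-|y|)^+=x-\min(x,|y|)$. This gives
$$q\int x\,d\Lambda_++\iint\min(x,|y|)\,\Lambda_+(dx)\Lambda_-(dy)=1 .$$
The limit is therefore $1-q^2\mathcal M(\beta)$. □

By Spitzer's identity [9], the law $qV_+$ in (11) is that of the maximum of the walk when it is killed before each step with probability $1-\beta$.

### 2.5 Removing the dilution

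We prove Proposition 2.3. It suffices to treat sequences along which the laws $\Pi$ converge weakly. In this subsection $\mathcal M$ and $\mathsf C$ refer to the limit law.

All the local rules below use only edges with $T_{vw}\le\zeta_v\zeta_w+L/2$. On the tree, the probability that such an edge with $T>L$ meets the ball of Lemma 2.4 is at most $e^{O(\log^3R)}\mathbb E(\zeta\zeta'-L/2)^+$, where $\zeta,\zeta'$ are independent of rate $q$. For fixed $q$ this is less than $e^{-\log^4R}$. We may therefore apply the lemma to these rules on the unrestricted tree.

**The diluted value.** For fixed $q$ and $j$, the two expectations in Lemma 2.6 are continuous in $\Pi$. Indeed, removing a child is equivalent to giving it capacity zero, and (8) is continuous in the finitely many capacities it uses. The variables concerned are at most $|\xi_o|$ times the active degree of the root. They are thus bounded in $L^2$, both on the tree and in the sample.

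Let $\mathfrak m(q)=n^{-1}\sum_em^*_e$. Lemmas 2.4–2.6 now give
$$\mathbb E\,\mathfrak m(q)\to1-q^2\mathcal M(\beta),\qquad\lim_{j\to\infty}\limsup_{n\to\infty}\mathbb E\,\frac1n\sum_e(\overline m^j_e-\underline m^j_e)=0.\tag{12}$$

Couple all values of $q$ by scaling the $\zeta_v$. Then $G$ is a maximum of affine functions of $\log q$, has slope $-2\mathfrak m(q)$ almost everywhere, and vanishes for large $q$. Hence $G(q)=2\int_q^\infty\mathfrak m(s)\,ds/s$. The expected active degree is at most $q^{-2}$, so $\mathbb E\mathfrak m(q)\le q^{-2}$. Dominated convergence and the substitution $b=1/(1+s^2)$ give
$$\mathbb EG(q)\to-\log(1-\beta)-\int_0^\beta\frac{\mathcal M(b)-b}{b^2}\,db .$$
Since $\mathbb E\log\zeta_v=-\gamma-\log q$ and $n^{-1}\sum_v|\xi_v|=2$, it follows that
$$\mathbb E\Big[\frac1n\sum_v|\xi_v|\log\zeta_v-G(q)\Big]\to\mathcal V_q:=-2\gamma+\log\beta+\sum_{k\ge2}\frac{\beta^{k-1}\,\mathbb ES_k^+}{k(k-1)}.\tag{13}$$
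As $q\downarrow0$ we have $\mathcal V_q\to\mathsf C-2\gamma$. Also $q^2\mathcal M(\beta)=O(q)$, because $\mathbb ES_k^+\le\sqrt{Kk}$.

**The lower bound.** The restriction of a plan to the edges is a partial plan. Every plan therefore satisfies
$$\frac1n\sum_em_e\log\min(T_e,L)\ge\frac1n\sum_v|\xi_v|\log\min(\zeta_v,\sqrt L)-G(q).$$
Apply (13) and let $q\downarrow0$. This proves (i).

**The first stage of the upper bound.** Start with the partial plan $\underline m^j$, and let $r^0$ be its residual. We have $\int_0^s\log^2(s/\tau)\,d\tau=2s$, and hence
$$\mathbb E\,\frac1n\sum_e\overline m^j_e\Big(\log^+\frac{\zeta_v\zeta_w}{T_e}\Big)^2\le\frac2{q^2}.$$
By (12) and Cauchy–Schwarz, the expected gain of $\underline m^j$ approaches $\mathbb EG(q)$ when $n\to\infty$ and then $j\to\infty$.

For small $q$, large $j$ and large $n$, the mean residual on each side is at most $\bar\epsilon_0=Cq\le1/2$, both on the tree and in the sample. Since $r^0_v\le|\xi_v|$, Cauchy–Schwarz also gives
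$$\mathbb E\,\frac1n\sum_vr^0_v\big(|\log\zeta_v|+\log(1+\zeta_v)\big)=O(\sqrt q\log(1/q)).\tag{14}$$
Thus, in the same double limit, the expected cost $n^{-1}\sum_e\underline m^j_e\log T_e$ is at most $\mathcal V_q+O(\sqrt q\log(1/q))$.

**Completing the plan.** For $s\ge1$ put
$$\bar\epsilon_s=\bar\epsilon_{s-1}^2,\qquad\Delta_s=K\bar\epsilon_{s-1}^{-4},\qquad L_s=\Delta_1+\dots+\Delta_s\le2\Delta_s,$$
with $L_0=0$. Round $s$ uses the edges with $L_{s-1}<T_{vw}-\zeta_v\zeta_w\le L_s$. Let $r$ be the residual before this round. On the tree let $\epsilon=\mathbb E\,r_o\mathbf 1_{\xi_o>0}$, which equals $\mathbb E\,r_o\mathbf 1_{\xi_o<0}$ by (6). If $\epsilon=0$, do nothing. Otherwise set
$$\Sigma_v=\sum_{w}\frac{r_w}{\Delta_s\epsilon},\qquad m_{vw}=\frac{r_vr_w}{\Delta_s\epsilon\,\max(1,\Sigma_v)\max(1,\Sigma_w)},$$
where the sum runs over the neighbours of $v$ in this round. On any graph, this adds at most $r_v$ at $v$.

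On the tree, the edges of round $s$ at the root are independent of those used earlier. Their other endpoints carry independent residuals. Thus $\Sigma_o$ is independent of $r_o$ given the sign of the root, has mean one, and has variance at most $K/(\Delta_s\epsilon^2)$.

Without the two maxima, the round would transport mean mass $\epsilon$. Use $1-1/(ab)\le(1-1/a)+(1-1/b)$ for $a,b\ge1$, and apply (6) to the second term. Each maximum then loses at most $\epsilon\,\mathbb E(\Sigma-1)^+\le\frac12\sqrt{K/\Delta_s}$. The new mean residual on each side is therefore at most $\sqrt{K/\Delta_s}=\bar\epsilon_s$.

Stop at the first $s$ with $\bar\epsilon_s\le L^{-1/8}$. There are $O(\log\log R)$ rounds, each extends the range of dependence by two, and $L_s\le2K\sqrt L$. By Lemma 2.4 and (1), the residual bounds hold in the sample up to an error $e^{-c\log^4R}$.

An edge of round $s$ has $\log T_{vw}\le\log(1+L_s)+\log(1+\zeta_v)+\log(1+\zeta_w)$. The first terms contribute at most
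$$\sum_s\bar\epsilon_{s-1}\log(1+L_s)+o(1)=O(q\log(1/q))+o(1)$$
to the expected cost, and the others are controlled by (14). Let $n\to\infty$, then $j\to\infty$, then $q\downarrow0$. A diagonal choice proves (ii). □

### 2.6 Equal weights

We prove Theorem 2.2. Put $D_k(p)=\mathbb E|\mathrm{Bin}(k,p)-kp|\le\sqrt k$. De Moivre's formula [11] states that
$$D_k(p)=2i\binom kip^i(1-p)^{k-i+1},\qquad i=\lfloor kp\rfloor+1 .$$
Between consecutive multiples of $1/k$, its logarithmic derivative is $(i-(k+1)p)/(p(1-p))$, whose numerator has modulus at most one. So $D_k$ has Lipschitz constant $O(\sqrt k)$ on compact subsets of $(0,1)$. Hence $\Xi$ is locally Lipschitz, and (2) may be differentiated term by term from either side.

The derivative of $D_k$ jumps by $2k\,\mathbb P(\mathrm{Bin}(k,p)=kp)$. Since $|dp/d\lambda|=p^2$, this gives (3). At $\lambda=1$ the jump is $\sum_{i\ge1}\binom{2i}i4^{-i}/(2i-1)=1$. The symmetry $\Xi(1/\lambda)=\Xi(\lambda)+\log\lambda$ gives $\Xi'(1-)=-\Xi'(1+)-1$. Therefore $\Xi'(1+)=0$.

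For $M'\le M$, average the optimal couplings over all $M'$-point subsets of the second cloud. This shows that the expected cost in Theorem 2.1 is nonincreasing in $M$, so $\Xi$ is nonincreasing. Its dense set of corners excludes any interval of constancy.

Now let $\lambda$ be an integer. Reflecting the walk does not change $\mathsf C$. After reflection and division by $(\lambda+1)/\lambda$, its steps are $+1$ with probability $\lambda/(\lambda+1)$ and $-\lambda$ otherwise. The killed walk ever reaches level one with a probability $s$ satisfying $s=\beta(\lambda+s^{\lambda+1})/(\lambda+1)$, and its maximum is geometric. Hence $\mathcal M(\beta)=\frac{\lambda+1}\lambda\frac s{1-s}$, and
$$\frac{\mathcal M(\beta)}{\beta^2}\,d\beta=\Big(\frac1s+1+s+\dots+s^{\lambda-1}\Big)ds .$$
We have $\mathsf C=\int_0^1(\mathcal M(\beta)-\beta)\beta^{-2}d\beta$, and $\beta/s\to(\lambda+1)/\lambda$ at zero. Therefore
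$$\mathsf C=1+\dots+\frac1\lambda+\log\frac{\lambda+1}\lambda .$$
This is the stated value of $\Xi(\lambda)$. It tends to zero as $\lambda\to\infty$, and monotonicity extends the limit to real $\lambda$. □

## 3 Sample-size dependence for Gaussian clouds and tangent laws

Distances between Gaussian points are dependent, and different points have very different numbers of close neighbours. We remove the second effect by subtracting a potential at each endpoint. What remains is, up to a negligible error, the logarithm of an admissible cost.

### 3.1 The cost of a second cloud

As in [1], let $\rho(a)\in[0,1)$ solve $\rho/(1-\rho^2)=2a$, and put
$$I(a)=-\tfrac12\log(1-\rho(a)^2),\qquad B(a)=I(a)+2a(1-\rho(a)).$$
Let $\nu$ be a centered Gaussian law on a separable Hilbert space, with covariance eigenvalues $a_j$. It may vary with $R$. Define $\eta$ by $\sum_jI(\eta a_j)=R$. We assume, for a fixed $K_0$, that
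$$\#\{j:K_0^{-1}\le\eta a_j\le K_0\}\ge R/K_0,\qquad\eta\sum_ja_j\le R^{K_0}.\tag{15}$$
For example, this holds for the standard Gaussian law in a dimension comparable to $R$.

Let $X_i,Y_j$ be independent with law $\nu$. Write $\nu_N$ and $\nu'_M$ for the equal-weight empirical laws of $X_1,\dots,X_N$ and $Y_1,\dots,Y_M$.

**Theorem 3.1.** *Assume (15) and let $R\to\infty$. There is a number $\Upsilon=\sum_jB(\eta a_j)+\frac12\log R+O(1)$, depending only on $\nu$, $R$ and $K_0$, with the following properties.*

1. *Uniformly over weights satisfying (1) with $|\log n-R|\le K$,*
$$\eta\,\mathbb EW_2^2\Big(\sum_iw_i\delta_{X_i},\sum_jw'_j\delta_{Y_j}\Big)=\Upsilon-\log n-2\gamma+\mathsf C(\Pi)+o(1).$$

2. *If $|\log N-R|\le K$, then $\eta\,\mathbb EW_2^2(\nu_N,\nu)=\Upsilon-\log N-\gamma+o(1)$. Moreover, uniformly in $M\ge N$,*
$$\eta\big(\mathbb EW_2^2(\nu_N,\nu'_M)-\mathbb EW_2^2(\nu_N,\nu)\big)=\Xi(M/N)+o(1).$$

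At this precision, the two-cloud cost equals the one-cloud cost at sample size $Ne^{-\Xi(M/N)}$. We do not evaluate the bounded term in $\Upsilon$, which cancels from these comparisons.

As an example with unequal weights, give two clouds of size $N$ independent flat Dirichlet weights, and condition on them. Then $\Pi$ tends in probability to the law with density $\frac14e^{-|x|/2}$, and its second moment tends to $8$. Factoring $1-\beta/(1+4\theta^2)$ as in (10) gives $\mathcal M(\beta)=2(1-\beta)^{-1/2}-2$, and hence $\mathsf C=1+2\log2$. Equal weights give $1+\log2$. So these weights cost as much as discarding half of each sample.

For the tangent laws we use the notation of [1, Section 3.1]. There $b$ is the spectral decay exponent, and $g_t$, $m_t$ are the same-law and cross profiles. The number $\eta_g$ solves $\int_0^\infty I(\eta_gg)=1$.

**Corollary 3.2.** *Let $R=\log N\to\infty$. Uniformly in $M\ge N$, the following hold.*

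1. *Consider any of the tangent laws of [1, Theorem 3.1] on $\mathbb T^d$, with $d\ge2$, Sobolev order $r>d/2-1$ and $hR^{2/d}\to t<\infty$. The expected squared two-cloud $W_2$ distance exceeds the one-cloud value by*
$$\frac{\Xi(M/N)+o(1)}{\eta_g\,R^{b}},$$
*where $g=g_t$ in the same-law problem and $g=m_t$ in the cross problem.*

2. *For the circle tangent law at $h=0$, and for Brownian motion and the Brownian bridge in $L^2[0,1]$,*
$$\mathbb EW_2^2(\nu_N,\nu'_M)-\mathbb EW_2^2(\nu_N,\nu)=\frac{\mathrm B(3/4,1/2)^2}{2\pi^2}\cdot\frac{\Xi(M/N)+o(1)}{(\log N)^2}.$$

The supercritical regime $hR^{2/d}\to\infty$ is not covered.

The leading term in Theorem 3.1 is the one in [1], and its coding counterpart is the distortion-rate function with a constrained output law [12]. A correction of the form $\frac12\log R$ is familiar from the redundancy of lossy codes [13]. For quadratic matching in planar domains, the larger sample enters through the smooth factor $1+N/M$ [14], in contrast with (3). The proof below starts from the Gaussian coupling of [1], and Lemma 3.3 follows the tilting method of Bahadur and Ranga Rao [15].

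### 3.2 Sign changes and a sharp conditional tail

We work in white coordinates. Let $\mu$ be the standard Gaussian product measure, so that the squared distance is $\mathsf c(x,y)=\sum_ja_j(x_j-y_j)^2$. Let $\pi$ be the product of the standard bivariate normal laws with correlations $\rho_j=\rho(\eta a_j)$. Its density $P$ with respect to $\mu\otimes\mu$ satisfies
$$\log P=f(x)+f(y)-\eta\mathsf c(x,y),\qquad f(x)=\sum_j\Big[\tfrac12I(\eta a_j)+\eta a_j(1-\rho_j)x_j^2\Big].\tag{16}$$
Here $f\ge0$ and $2\int f\,d\mu=\sum_jB(\eta a_j)$.

Under $\pi$, the variable $\ell=\log P-R$ has the law of $\sum_j\frac12\rho_j(Z_j^2-Z_j'^2)$ with independent standard normals. Since $\sum_j\rho_j^2\le2R$,
$$\mathbb E_\pi e^{\theta\ell}=\prod_j(1-\theta^2\rho_j^2)^{-1/2}\le e^{2\theta^2R}\qquad(|\theta|\le1/2).\tag{17}$$

Fix a set $J$ of $\lceil R/K_0\rceil$ indices counted in (15). Let $\bar x$ be the orbit of $x$ under sign changes of the coordinates in $J$. For $j\in J$ put $\omega_j=2\eta a_j|x_jy_j|$ and $\sigma_j=\operatorname{sgn}(x_jy_j)$. Then
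$$\ell=\ell_0(\bar x,\bar y)+\sum_{j\in J}\omega_j\sigma_j .$$
Under $\mu\otimes\mu$, the signs $\sigma_j$ are uniform given $x$ and $\bar y$. Write $\mathbb P_0$ and $\mathbb E_0$ for averaging over them. Define
$$\Gamma(\theta)=\sum_{j\in J}\log\cosh(\theta\omega_j),\qquad\bar P=\mathbb E_0P=e^{R+\ell_0+\Gamma(1)},$$
$$Q=\mathbb E_\pi[\ell\mid\bar x,\bar y]=\ell_0+\Gamma'(1),\qquad\varsigma^2=\mathbb E_\pi\Gamma''(1)\asymp R,$$
$$\Theta=\exp\big(-\min(Q^2,R^{6/5})/(2\varsigma^2)\big).$$
By Jensen's inequality, $Q$ also satisfies the bound (17). Consequently
$$\pi(\Theta<e^{-s})\le2e^{-cs}\qquad(s\ge0).\tag{18}$$

Let $\mathcal R$ be the set of pairs of orbits for which $|Q|\le R^{3/5}$, $|\Gamma''(1)-\varsigma^2|\le R^{3/5}$, and
$$\sum_{j\in J:\ 1\le\omega_j\le2}\sin^2(z\omega_j)\ge c_1R\min(z^2,1)\qquad(0\le z\le R).\tag{19}$$
For small $c_1$ we have $\pi(\mathcal R^c)\le Ce^{-cR^{1/5}}$. The first two conditions are handled by (17) and Hoeffding's inequality. For the third, the $\omega_j$ are independent under $\pi$, with densities bounded below on $[1,2]$. For $z\le1$ it suffices to count the $\omega_j$ in that interval. For $1\le z\le R$, the sum has mean at least $cR$ and Lipschitz constant $O(R)$ in $z$, so Hoeffding's inequality on a grid of small fixed mesh applies.

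**Lemma 3.3.** *Uniformly on $\mathcal R$ and for $|s|\le R^{1/5}$,*
$$\mathbb P_0(-\ell\le s)=(1+o(1))\,\frac{e^{s-R}\,\bar P\,\Theta}{\sqrt{2\pi}\,\varsigma}.$$
*The same holds with a strict inequality on the left.*

*Proof.* On $[1/2,2]$ we have $\Gamma'''=O(R)$, and (19) gives $\Gamma''\asymp R$. The event is $\sum_j\omega_j\sigma_j\ge A$, where $A=-s-\ell_0=\Gamma'(1)-(Q+s)$. Choose $\theta=1+O(R^{-2/5})$ with $\Gamma'(\theta)=A$. Tilting the signs by $\theta$ gives
$$\mathbb P_0(-\ell\le s)=e^{\Gamma(\theta)-\theta A}\,\mathbb E_\theta\big[e^{-\theta Z}\mathbf 1_{Z\ge0}\big],\qquad Z=\sum_j\omega_j\sigma_j-A .$$
Taylor's formula yields
$$\Gamma(\theta)-\theta A=\Gamma(1)-A-\frac{Q^2}{2\varsigma^2}+O(R^{-1/5}),$$
and $e^{\Gamma(1)-A}=e^{s-R}\bar P$. It remains to show that $\sqrt{2\pi}\,\varsigma\,\mathbb E_\theta[e^{-\theta Z}\mathbf 1_{Z\ge0}]\to1$.

The variable $Z$ is centered, has variance $(1+o(1))\varsigma^2$, and is a sum of independent terms with uniformly bounded third absolute central moments. So $Z/\varsigma$ is asymptotically standard normal. For $|z|\le R$, (19) gives
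$$|\mathbb E_\theta e^{izZ}|^2=\prod_{j\in J}\big(1-\operatorname{sech}^2(\theta\omega_j)\sin^2(z\omega_j)\big)\le e^{-cR\min(z^2,1)}.$$
Fourier inversion and dominated convergence then show that $\sqrt{2\pi}\,\varsigma\,\mathbb E_\theta\varphi(Z)\to\int\varphi$ for every continuous integrable $\varphi$ with compactly supported Fourier transform.

For each $a>0$, the function $e^{-az}\mathbf 1_{z\ge0}$ has a majorant and a minorant of this kind whose integrals are arbitrarily close to $1/a$ [16]. Apply this with $a$ slightly below and slightly above one. The bounding functions are continuous, so they also cover the strict inequality. □

### 3.3 Balanced costs

We use the following theorem on Schrödinger potentials [17, Theorem 2.1]. Suppose a reference probability is equivalent to a product of two given marginals, and some coupling of those marginals has finite relative entropy with respect to it. Then there is a coupling with density $e^{u_1(x)+u_2(y)}$ relative to the reference, and the potentials are unique up to an additive constant.

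Apply this on the space of orbits to the normalization of $\Theta\pi$. The coupling $\pi$ has finite entropy because $\Theta$ is bounded below. By symmetry and uniqueness, there is a function $u(x)=u(\bar x)$ such that
$$H=e^{u(x)+u(y)}\,\Theta\,\bar P$$
has both marginals equal to one with respect to $\mu\otimes\mu$.

**Lemma 3.4.** *Uniformly in $R$, $\mu(|u|>s)\le Ce^{-cs}$.*

*Proof.* Since $\rho_j\ge0$, the pair $(x,y)$ under $\pi$ is conditionally independent and identically distributed given a third Gaussian sequence. Hence $\pi(A\times A)\ge\mu(A)^2$ for every set $A$.

Take $A=\{u>s\}$, and suppose that $\alpha=\mu(A)>0$. By (18), $\pi(\Theta<(\alpha/2)^C)\le\alpha^2/2$ for a suitable $C$. Therefore
$$\alpha\ge\int_{A\times A}e^{u(x)+u(y)}\Theta\,d\pi\ge e^{2s}(\alpha/2)^C\alpha^2/2,$$
which bounds the upper tail. For the lower tail, split the $H$-mass of $\{u(x)<-2s\}$ according to whether $u(y)>s$. Since $\Theta\le1$, this gives $\mu(u<-2s)\le\mu(u>s)+e^{-s}$. □

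Define
$$\Upsilon=2\int(f+u)\,d\mu+\log(\sqrt{2\pi}\,\varsigma),\qquad t(x,y)=\log\frac n{\sqrt{2\pi}\,\varsigma P(x,y)}-u(x)-u(y).$$
The number $\Upsilon$ does not depend on the sample sizes or weights, and Lemma 3.4 gives its stated size. By (16), $\eta\mathsf c-t$ is a sum of a function of $x$ and a function of $y$. Consequently
$$\eta\,\mathbb EW_2^2=\Upsilon-\log n+\mathbb E\min_{\text{plans}}\frac1n\sum_em_et_e .\tag{20}$$

Put $\kappa=\log^4R$ and $\mathcal G=\mathcal R\cap\{|u(x)|\le\kappa,\ |u(y)|\le\kappa\}$. Then
$$\int_{\mathcal G^c}H\,d\mu^{\otimes2}\le2\mu(|u|>\kappa)+e^{2\kappa}\pi(\mathcal R^c)\le e^{-c\kappa}.\tag{21}$$
On $\mathcal G$, Lemma 3.3 becomes
$$n\,\mathbb P_0(t\le s)=(1+o(1))\,e^sH\qquad(|s|\le R^{1/6}),\tag{22}$$
and likewise for $t<s$. Taking $s=R^{1/6}$ shows that $LH\le n$ on $\mathcal G$.

We now make the costs exactly uniform. Enlarge $\mu$ by giving each point an independent uniform mark $\chi\in\mathbb R/\mathbb Z$. Let $t'$ be the value of $t$ after resampling the signs, and put
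$$\mathsf U=\mathbb P_0(t'<t)+\{\chi_x+\chi_y\}\,\mathbb P_0(t'=t),$$
where braces denote the fractional part. Set $T=n\mathsf U/H$ on $\mathcal G$, and $T=\infty$ elsewhere.

**Lemma 3.5.** *The costs $T$ are admissible. Uniformly on $\mathcal G$, the truncations of $t$ and $\log T$ to $[-R^{1/7},R^{1/7}]$ differ by $o(1)$.*

*Proof.* The second claim follows from (22) and monotonicity in $s$.

The function $T$ is symmetric, and $\mathsf U$ is uniform on $[0,1]$ given $x$, $\chi_x$ and $\bar y$. Since $LH\le n$, the identity in (4) holds with $\mathsf d(x)=\int H\mathbf 1_{\mathcal G^c}\,\mu(dy)$. The bound in (4) is (21).

If $T\le L$, then $t\le\log L+o(1)$, and so $P\ge ne^{-C\kappa}$. Hence $\mathbf 1\{T\le L\}\le(e^{C\kappa}P/n)^{3/4}$. The powers of $n$ in (5) cancel, and its left side is at most $e^{3C\kappa}\int\prod_iP(x_i,x_{i+1})^{3/4}\,d\mu^{\otimes4}$.

In one coordinate this is a Gaussian integral with prefactor $(1-\rho^2)^{-3/2}$. Its precision matrix has eigenvalues
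$$\frac{1+\rho^2/2-3\rho\epsilon/4}{1-\rho^2},\qquad\epsilon=2,0,0,-2 .$$
The integral therefore equals
$$\big[(1-\rho^2/4)(1+\rho^2/2)^2\big]^{-1/2}\le(1+\rho^2/2)^{-1/2}.$$
Fatou's lemma passes to infinitely many coordinates, and the indices in $J$ make the product at most $e^{-cR}$. This proves (5). □

### 3.4 Transfer to the Wasserstein distance

**Upper bound for two clouds.** Use the partial plan of Proposition 2.3(ii). On its edges, Lemma 3.5 gives
$$t\le\log T+(-R^{1/7}-\log T)^++o(1).$$
By (4), the middle term adds at most $e^{-R^{1/7}}$ to the expected cost.

Couple the residual masses arbitrarily. We have $t(x,y)\le\psi(x)+\psi(y)$ with $\psi(x)=2\eta\sum_ja_jx_j^2+|u(x)|+\log n$. By (15) and Lemma 3.4, $\|\psi\|_{L^2(\mu)}\le R^C$. Cauchy–Schwarz bounds the expected residual cost by $O(R^CL^{-1/16})=o(1)$. With (20), this proves the upper bound in Theorem 3.1(1).

**Lower bound for two clouds.** Let $\tilde u=u$ where $|u|\le\kappa$, and $\tilde u=-3\kappa$ elsewhere. Define $\tilde t$ from $\tilde u$ as $t$ was defined from $u$. By Lemma 3.4, (20) holds with $\tilde t$ up to an error $o(1)$. Lemma 3.5 gives, for all pairs,
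$$\tilde t\ge\log\min(T,L)-o(1)-\mathcal E,\qquad\mathcal E=\mathbf 1_{\mathcal G^c}(\log L-\tilde t)^++\mathbf 1_{\mathcal G}(-R^{1/7}-\tilde t)^+.\tag{23}$$
Use $z^+\le e^z$ and $ne^{-\tilde t}=\sqrt{2\pi}\,\varsigma Pe^{\tilde u(x)+\tilde u(y)}$. They give
$$n\int\mathcal E\,d\mu^{\otimes2}\le\sqrt{2\pi}\,\varsigma\Big[L\big(e^{2\kappa}\pi(\mathcal R^c)+e^{-2\kappa}\big)+e^{2\kappa-R^{1/7}}\Big]=o(1).$$
In any plan, the pair $ij$ carries at most the mass of the point $i$. So the expected contribution of $\mathcal E$ is at most this quantity. Proposition 2.3(i) completes the proof of part (1).

**One cloud.** Take $n=N$ in the definitions of $\tilde t$ and $T$. Each population point $x$ pays at least $\min_i\tilde t(x,X_i)$. By (4), $\mathbb P(\min_iT(x,X_i)>\tau)\ge(1-\tau/N)^N$ for $\tau\le L$. Since $\int_0^\infty e^{-\tau}\log\tau\,d\tau=-\gamma$, (23) gives
$$\eta\,\mathbb EW_2^2(\nu_N,\nu)\ge\Upsilon-\log N-\gamma-o(1).$$

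Convexity of $W_2^2$ and averaging over subsamples show that, for $M\ge kN$,
$$\mathbb EW_2^2(\nu_N,\nu)\le\mathbb EW_2^2(\nu_N,\nu'_M)\le\mathbb EW_2^2(\nu_N,\nu'_{kN}).$$
For a fixed integer $k$, part (1) shows that $\eta$ times the last term is $\Upsilon-\log N-\gamma+\Xi(k)+o(1)$. By Theorem 2.2, $\Xi(k)\to0$, which proves the one-cloud formula. The difference formula follows from part (1) for $N\le M\le kN$. For $M>kN$, both the scaled difference and $\Xi(M/N)$ lie between $0$ and $\Xi(k)+o(1)$. Letting $k\to\infty$ proves the uniform statement. □

**Tangent laws.** We prove Corollary 3.2 using two facts from [1, Sections 3.2–3.3].

First, the expected cross cost is the population cost plus the expected same-law cost of the diagonal Gaussian law whose eigenvalues are the singular values of $C_0^{1/2}C_h^{1/2}$. This holds for one or two clouds.

Second, when $hR^{2/d}\to t<\infty$, the eigenvalues of $C_h$ and these singular values satisfy $a_j\le Cj^{-b}$. They also satisfy $R^ba_j-g(j/R)\to0$ uniformly for $j/R$ in compact subsets of $(0,\infty)$, with $g=g_t$ and $g=m_t$ respectively.

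Riemann sums then give $\eta/R^b\to\eta_g$. The indices $R\le j\le2R$ and the trace bound verify (15), so part (1) of the corollary follows from Theorem 3.1.

The laws in part (2) have $a_j\sim1/(\pi^2j^2)$, and the same argument applies with $b=2$ and $g(s)=1/(\pi^2s^2)$. Integration by parts and the substitution $a=\rho/(2(1-\rho^2))$ give
$$\int_0^\infty I(s^{-2})\,ds=\sqrt2\int_0^1\frac{\sqrt\rho\,d\rho}{\sqrt{1-\rho^2}}=\frac{\mathrm B(3/4,1/2)}{\sqrt2}.$$
Hence $1/\eta_g=\mathrm B(3/4,1/2)^2/(2\pi^2)$. □

## Statements and disclosures

This paper was written by an AI system. The proofs use no data or numerical computation.
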